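# On the Limits of the Concentration of Measures Inequality for Achieving the Cramér–Rao Bound in Noisy Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niazadeh, Babaie-Zadeh and Jutten state that the joint typicality estimator asymptotically achieves the genie-aided Cramér–Rao bound for a $K$-sparse vector of length $\beta K$ from $N>K(9+4\log(\beta-1))$ measurements, provided the measurement matrix satisfies a concentration of measures inequality. We determine, to first order in $\log\beta$, what this inequality alone guarantees when $N\to\infty$ with $K/N\le 1/2$ and a large $\beta$ held fixed. For the standard exponent $\epsilon^2/4-\epsilon^3/6$ there are two different thresholds. Any estimator that is given the matrix but not its distribution needs $(4+o(1))K\log\beta$ measurements. A polynomial-time estimator succeeds with that many whenever the smallest nonzero amplitude $\mu$ satisfies $N\mu^2\to\infty$. The joint typicality and maximum likelihood estimators need $(32/3+o(1))K\log\beta$ measurements, and succeed with that many under the original assumptions on the signal. So the coefficient $4$ cannot be improved, and the estimator for which it was stated does not attain it. The lower bounds come from one explicit family of random matrices with dependent entries.

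## I. Introduction

In noisy compressed sensing one observes
$$y=As+n, \tag{1}$$
where $A$ is a known $N\times M$ matrix, $n\sim\mathcal N(0,\sigma^2I)$, and $s$ has a support $\tau$ of size $K$. Put $\alpha=K/N$, $\beta=M/K$ and $\mu=\min_{i\in\tau}|s_i|$. We let $N\to\infty$ with $\alpha$, $\beta$ and $\sigma>0$ fixed. Logarithms are natural.

If a genie reveals $\tau$, the Cramér–Rao bound is
$$\text{CRB-S}=\sigma^2\,\mathrm{Trace}\big[(A_\tau^TA_\tau)^{-1}\big].$$
It is attained by the least squares estimate on $\tau$, which we denote by $s^\circ$.

Babadi, Kalouptsidis and Tarokh [2], building on [3], studied how to reach CRB-S without the genie when $A$ is Gaussian. They used a joint typicality estimator, the signal assumptions
$$K\mu^4/\log K\to\infty,\qquad \|s\|\le N^{O(1)}, \tag{2}$$
and the condition
$$1/\alpha>9+4\log(\beta-1). \tag{3}$$
Niazadeh, Babaie-Zadeh and Jutten [1] treat $A$ as randomly generated and then fixed. Their final theorem keeps (2) and (3), and replaces Gaussianity by the concentration of measures inequality
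$$\mathbb P\big\{\,\big|\,\|Ax\|^2/N-1\big|\ge\epsilon\,\big\}\le 2e^{-Nc_0(\epsilon)}\qquad(\|x\|=1,\ 0<\epsilon<1). \tag{4}$$
They also ask for a practical estimator that achieves the bound.

In this paper we ask how far (3) can be improved when (4) is all that is known about the matrix. Let $\mathcal C(c_0)$ be the class of matrix distributions, or *ensembles*, that satisfy (4). An *estimator* is a measurable function $\hat s(A,y)$. It may depend on the dimensions and on $K$, $\sigma$, $\mu$ and $c_0$, but it is not told the ensemble. Its error is $\mathrm{MSE}(A,s)=\mathbb E_n\|\hat s-s\|^2$. We say that it *achieves CRB-S over* $\mathcal C(c_0)$ if
$$\mathrm{MSE}(A,s)-\text{CRB-S}\to0\quad\text{in probability} \tag{5}$$
for every sequence of ensembles in $\mathcal C(c_0)$ and every deterministic sequence of signals satisfying (2).

Two exponents are standard:
$$c_G(\epsilon)=\tfrac12\big(\epsilon-\log(1+\epsilon)\big),\qquad c_A(\epsilon)=\epsilon^2/4-\epsilon^3/6\le c_G(\epsilon).$$
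The first is the Chernoff exponent of Gaussian matrices. The second was proved by Achlioptas [4] for the sign and ternary matrices discussed in [1]. We assume throughout that $0<c_0\le c_G$, so that the class contains the Gaussian ensemble.

It is well known that (4) gives the restricted isometry property with $O(K\log\beta)$ rows [5], and there is a converse after randomizing the column signs [7]. Assumptions of this type also give instance optimality in probability [6]. These results do not identify optimal constants. More is known for independent entries. Joint typicality was extended to subgaussian entries in [8]. Basis pursuit has threshold $(2+o(1))K\log\beta$ for Gaussian matrices [9], and about $2K\log M$ rows suffice for sign matrices [10].

The usual lower bounds do not answer our question. Those based on Fano's inequality, such as [11], lose their force at the growing signal-to-noise ratio imposed by (2). The bound of order $K\log\beta$ in [12] concerns signals that are not exactly sparse. To our knowledge, it was not known whether (4) forces any dependence on $\beta$ in the present problem.

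We show that the answer is governed by two numbers,
$$\kappa=\lim_{\epsilon\to0}\frac{c_0(\epsilon)}{\epsilon^2},\qquad \Gamma=\sup_{0<\epsilon<1}\frac{c_0(\epsilon)}{\epsilon}.$$
The table gives the critical value of $N/(K\log\beta)$ over $\mathcal C(c_0)$, as $\beta\to\infty$ after $N\to\infty$. Each entry is both an upper and a lower bound. The first row requires $c_0$ to be regular in the sense of Definition 2.1.

| Task | In general | For $c_A$ | For $c_G$ |
|---|---|---|---|
| CRB-S by the best estimator (attained in polynomial time) | $1/\kappa$ | $4$ | $4$ |
| CRB-S by joint typicality or maximum likelihood | $1/\Gamma$ | $32/3$ | $6.51\ldots$ |
| Injectivity on all $K$-sparse vectors | $2/\Gamma$ | $64/3$ | $13.03\ldots$ |

For the two standard exponents we prove more: no estimator allows the constant $9$ in (3) to be replaced by a number below $4\log2\approx2.77$. The second row shows that the final theorem of [1] is false if (4) is the only assumption on the matrix. Our examples have dependent entries, and we make no claim against that theorem for i.i.d. entries.

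Section II constructs the examples and proves that they satisfy (4), with its exact prefactor and for all $\epsilon$. Section III derives the lower bounds and proves the matching achievability results. One elementary lemma is left to the Appendix.

## II. Statement and Proof of the Main Theorem

Write $N'=N-1$, and let $x_S$ be the vector that agrees with $x$ on $S$ and vanishes elsewhere. For $\theta<1/2$ put $\psi(\theta)=-\theta-\frac12\log(1-2\theta)$. Then $c_G(\epsilon)=\sup_{0\le\theta<1/2}[\theta\epsilon-\psi(\theta)]$, and
$$\frac{\epsilon^2}4-c_G(\epsilon)=\int_0^\epsilon\frac{t^2\,dt}{2(1+t)}\ge\frac{\epsilon^3}{12}. \tag{6}$$

**Definition 2.1 (Regular Exponents).** For $0<\kappa\le1/4$ let
$$\varphi_\kappa(\epsilon)=\sup_{0\le\theta<1/2}\Big[\theta\epsilon-\max\Big\{\psi(\theta),\frac{\theta^2}{4\kappa}\Big\}\Big].$$
An exponent $c_0$ is *$\kappa$-regular* if $0<c_0\le\varphi_\kappa$ and $c_0(\epsilon)=\kappa\epsilon^2+O(\epsilon^3)$ as $\epsilon\to0$.

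The function $\varphi_\kappa$ is $1$-Lipschitz and at most $\min\{c_G(\epsilon),\kappa\epsilon^2\}$. Since $\psi(\theta)\ge\theta^2$ for $\theta\ge0$, we have $\varphi_{1/4}=c_G$. Hence $c_G$ and $c_A$ are $\frac14$-regular. The exponent $\kappa\epsilon^2$ is $\kappa$-regular for $\kappa\le1/8$: take $\theta=2\kappa\epsilon$ and use $\psi(\theta)\le\theta^2/(1-2\theta)$.

**Definition 2.2 (Planted Ensemble).** Let $\alpha\le1/2$, $\beta\ge2$ and $0\le\rho\le1$. Let $u$ be a unit vector with support $\tau$. The ensemble $\mathcal P(u,\rho)$ is generated as follows.

1. Choose a uniformly random $K$-subset $\xi$ of $\tau^c$. Let $v$ have independent uniform entries $\pm K^{-1/2}$ on $\xi$ and zeros elsewhere. Put $T=\tau\cup\xi$.
2. Let $W$ be the space of vectors supported in $T$ and orthogonal to $u$ and $v$. Its dimension is $2K-2\le N'$. Choose $U$ uniformly among the $N'\times M$ matrices that are isometric on $W$ and vanish on $W^\perp$.
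3. Let $G$ be an independent $N'\times M$ matrix with i.i.d. $\mathcal N(0,1/N')$ entries, and set
$$Ax=\sqrt N\begin{pmatrix}(u+\rho v)^Tx\\ Ux+Gx_{T^c}\end{pmatrix}.$$

Every such matrix satisfies
$$Av=\rho Au,\qquad A_\tau^TA_\tau=NI,\qquad \text{CRB-S}=\alpha\sigma^2. \tag{7}$$

The idea is to remove the fluctuation that a Gaussian matrix would have on the coordinates in $T$, and to put the linear dependence $Av=\rho Au$ in its place. The main theorem says that (4) does not detect the exchange.

**Theorem 2.1 (Concentration of the Planted Ensemble).** *Let $\alpha\le1/2$. The following hold for all sufficiently large $N$, uniformly in $u$.*

*(a) Let $1\le\gamma<2$ and $0<\kappa\le1/4$. There is $\beta_1(\gamma)$, with $\beta_1(1)=405$, such that $\mathcal P(u,1)\in\mathcal C(\varphi_\kappa)$ whenever*
$$\beta\ge\beta_1(\gamma)\quad\text{and}\quad\alpha\log\big(\gamma(\beta-1)\big)>\kappa. \tag{8}$$

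*(b) Let $\Gamma,\delta>0$ and $\bar c(\epsilon)=\min\{c_G(\epsilon),\Gamma\epsilon\}$. There is $\beta_2(\Gamma,\delta)$ such that $\mathcal P(u,\rho)\in\mathcal C(\bar c)$ whenever $\beta\ge\beta_2$, $\alpha\log\beta\ge(1+\delta)\Gamma$ and $0\le\rho\le N^{-3}$.*

For the proof, fix a unit vector $x$ and put
$$a=u^Tx,\quad b=v^Tx,\quad r=\|x_{\tau^c}\|^2,\quad w=\|x_\xi\|^2,\quad g=r-w,\quad m=\|Ux\|^2 .$$
Here $a$ and $r$ are deterministic, the other quantities depend only on $v$, and $a^2+b^2+m+g=1$. With $Z=\|Ux+Gx_{T^c}\|^2-m-g$, the deviation in (4) is
$$D=\|Ax\|^2/N-1=2\rho ab-(1-\rho^2)b^2+Z. \tag{9}$$
The first lemma measures how much fluctuation has been removed. The second bounds the fluctuation that has been added.

**Lemma 2.2.** *Let $\bar\psi(\theta)=\psi(\theta)$ for $0\le\theta<1/2$ and $\bar\psi(\theta)=\theta^2$ for $\theta<0$. Then $\mathbb E[e^{N'\theta Z}\mid v]\le e^{N'V\bar\psi(\theta)}$, where $V=g^2+2mg$ satisfies*
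$$V\le1-2a^2(r+w)\qquad\text{and}\qquad V\le1-w^2 .$$

*Proof.* The moment generating function of the noncentral $\chi^2$ distribution gives
$$\frac1{N'}\log\mathbb E[e^{N'\theta Z}\mid v]=\psi(\theta g)+\frac{2\theta^2mg}{1-2\theta g}.$$
For $\theta<0$ this is at most $\theta^2g^2+2\theta^2mg=V\theta^2$. For $0\le\theta<1/2$ it equals $\sum_{k\ge2}\frac{(2\theta)^k}{2k}V_k$, where $V_k=g^k+kmg^{k-1}$. We have $V_2=V$ and
$$V_k-V_{k+1}=g^k(1-g-m)+kmg^{k-1}(1-g)\ge0 .$$
So the series is at most $V\psi(\theta)$.

Next, $m\le1-g-a^2$ gives $V\le1-(1-g)^2-2a^2g$. Since $1-g\ge a^2+w$, we have both $(1-g)^2\ge4a^2w$ and $(1-g)^2\ge w^2$. The two bounds follow, using $g=r-w$ for the first. ∎

**Lemma 2.3.** *Let $\ell=\log(\gamma(\beta-1))$ and $0<q<1$. Suppose that*
$$q\ell\ge2\gamma,\qquad e^{-q\ell/4}+\tfrac\gamma2\big(1+e^{-2\ell}\big)\le1. \tag{10}$$
*Then for every real $t$,*
$$\mathbb E\exp\Big(t\sqrt K\,b-\frac{t^2}{4\ell}\big(qr+(1-q)w\big)\Big)\le1 .$$

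*Proof.* Put $\pi=K/(M-K)=\gamma e^{-\ell}$ and $f(z)=\cosh(z)\,e^{-(1-q)z^2/(4\ell)}$. After averaging over the signs of $v$, the expectation becomes
$$e^{-qt^2r/(4\ell)}\;\mathbb E\prod_{j\in\xi}f(tx_j).$$
Bound $f$ by $1+(f-1)_+$, expand the product, and use $\mathbb P\{S\subset\xi\}\le\pi^{|S|}$. This bounds the expectation by $\prod_{j\notin\tau}F(tx_j)$, where
$$F(z)=e^{-qz^2/(4\ell)}\big(1+\pi(f(z)-1)_+\big).$$
It remains to show that $F\le1$.

If $|z|\le\ell$, then, because $(\cosh z-1)/z^2$ increases with $|z|$,
$$\pi(f(z)-1)_+\le\pi(\cosh z-1)\le\frac{\pi e^\ell z^2}{2\ell^2}=\frac{\gamma z^2}{2\ell^2}\le\frac{qz^2}{4\ell}.$$
Hence $F(z)\le1$.

If $|z|>\ell$, then $\cosh z\le\frac12e^{|z|}(1+e^{-2\ell})$, and in all cases $|z|-z^2/(4\ell)\le\ell$. Hence
$$F(z)\le e^{-q\ell/4}+\pi\cosh(z)\,e^{-z^2/(4\ell)}\le e^{-q\ell/4}+\tfrac\gamma2(1+e^{-2\ell})\le1.\qquad∎$$

**Proof of Theorem 2.1(a).** Take $q=1/2$ and $\ell=\log(\gamma(\beta-1))$. Condition (10) holds for large $\beta$ because $\gamma<2$. For $\gamma=1$ it holds when $\ell\ge6$, and so for $\beta\ge405$.

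Put $\lambda=\alpha\ell>\kappa$ and $\Psi(\theta)=\max\{\bar\psi(\theta),\theta^2/(4\lambda)\}$. By (9), $D=2ab+Z$. Lemma 2.2 gives
$$\mathbb Ee^{N'\theta D}\le e^{N'\Psi(\theta)}\;\mathbb E\exp\Big(2N'\theta ab-\frac{N'\theta^2a^2}{2\lambda}(r+w)\Big).$$
Set $t=2N'\theta a/\sqrt K$. Since $N'\lambda\le K\ell$, we have $t^2/(8\ell)\le N'\theta^2a^2/(2\lambda)$. By Lemma 2.3, the last expectation is at most $1$.

The Chernoff bound now gives
$$\mathbb P\{D\ge\epsilon\}\le e^{-N'\varphi_\kappa(\epsilon)},\qquad \mathbb P\{D\le-\epsilon\}\le e^{-N'\min\{1/4,\lambda\}\epsilon^2}.$$
By (6), $\min\{1/4,\lambda\}\epsilon^2\ge\varphi_\kappa(\epsilon)+\eta\epsilon^3$ with $\eta=\min\{1/12,\lambda-\kappa\}$. Lemma A.1, applied with $D_0=D$, turns these two bounds into (4). ∎

**Proof of Theorem 2.1(b).** Put $D_0=Z-b^2$. By (9), $|D-D_0|\le2N^{-3}$. Since $V\le1$, Lemma 2.2 gives
$$\mathbb P\{D_0\ge\epsilon\}\le e^{-N'c_G(\epsilon)}\le e^{-N'\bar c(\epsilon)}.$$

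For the lower tail, fix $0<q<1/2$ with $(1+q)(1+2q)\le(1-q)(1+\delta/2)$, and let $\ell=\log(\beta-1)$. For large $\beta$, condition (10) holds with $\gamma=1$, and $\alpha\ell\ge(1+\delta/2)\Gamma$. Define
$$d=\frac{b^2}{w+2q},\qquad X=K\ell d .$$

We first bound $X$ by the method of mixtures [13]. Lemma 2.3 implies
$$\mathbb E\exp\big(t\sqrt Kb-t^2(w+q)/(4\ell)\big)\le1 .$$
Integrating over $t\sim\mathcal N(0,2\ell/q)$ gives $\mathbb E\big[\sqrt{q/(w+2q)}\,e^X\big]\le1$. Hence $\mathbb Ee^X\le\sqrt{2/q}$. Also $\mathbb Eb^2\le1/(M-K)$, so $\mathbb EX\le\ell/(2q(\beta-1))$, which tends to $0$ as $\beta\to\infty$. For every $R>0$ we have $e^{(1-q)X}\le1+e^RX+e^{-qR}e^X$. Taking $R$ large and then $\beta$ large, we obtain
$$\mathbb Ee^{(1-q)X}\le e^{\omega}, \tag{11}$$
where $\omega$ depends only on $q$ and $\beta$, and $\omega\to0$ as $\beta\to\infty$.

Now condition on $v$, and suppose that $(1+2q)d<\epsilon$. Put $z=\epsilon-2qd$, so that $\epsilon-b^2=z-wd>0$. We have
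$$(z-wd)^2=(1-w^2)(z^2-d^2)+(d-wz)^2,\qquad z^2-d^2\ge\epsilon\big(\epsilon-(1+2q)d\big).$$
Lemma 2.2 with $V\le1-w^2$ and the Chernoff bound therefore give
$$\mathbb P\{D_0\le-\epsilon\mid v\}\le\exp\Big(-\frac{N'\epsilon^2}4\Big(1-\frac{(1+2q)d}\epsilon\Big)\Big).$$
(If $w=1$, then $Z=0$ and the probability is zero.) Consequently, for every $0\le c\le\epsilon^2/4$,
$$\mathbb P\{D_0\le-\epsilon\mid v\}\le\exp\big(-N'c+N'c(1+2q)d/\epsilon\big). \tag{12}$$
This also holds when $(1+2q)d\ge\epsilon$, since the right side is then at least $1$.

Let $2\eta=\min\{1/12,q\Gamma\}$ and $c=\bar c(\epsilon)+2\eta\epsilon^3$. Then $c\le\epsilon^2/4$ by (6), and $c\le(1+q)\Gamma\epsilon$. By the choice of $q$,
$$\frac{N'c(1+2q)d}\epsilon\le\phi\,(1-q)X,\qquad\text{where}\quad\phi=\frac c{(1+q)\Gamma\epsilon}\le\min\Big\{1,\frac\epsilon{4\Gamma}\Big\}.$$
By (11), (12) and Jensen's inequality,
$$\mathbb P\{D_0\le-\epsilon\}\le\exp\big(-N'c+\omega\epsilon/(4\Gamma)\big).$$
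Choose $\beta_2$ so large that $\omega\le4\Gamma\eta$. For $N'\epsilon^2\ge1$, the last bound is then at most $\exp(-N'\bar c(\epsilon)-\eta N'\epsilon^3)$. Lemma A.1 completes the proof. ∎

## III. The Cramér–Rao Bound and the Thresholds of the Estimators

We begin with a lower bound that applies to every estimator and every signal amplitude.

**Theorem 3.1 (Lower Bound for All Estimators).** *Let $c_0\le\varphi_\kappa$ and $\alpha\le1/2$, and assume (8) for some $1\le\gamma<2$. For all large $N$, every $\mu>0$ and every estimator, there are a signal $s$ with $K$ nonzero entries $\pm\mu$ and an ensemble in $\mathcal C(c_0)$ for which $\text{CRB-S}=\alpha\sigma^2$ and*
$$\mathbb P\big\{\mathrm{MSE}(A,s)\ge\|s\|^2/2\big\}\ge1/2 .$$
*This remains true without noise.*

*Proof.* Draw $s$ uniformly among such signals, draw $A$ from $\mathcal P(s/\|s\|,1)$, and put $s'=\|s\|v$. For $\rho=1$, Definition 2.2 is symmetric in $u$ and $v$. So $(s,s',A)$ and $(s',s,A)$ have the same distribution.

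By (7), $As=As'$. The two signals therefore produce the same distribution of $y$, and
$$\mathrm{MSE}(A,s)+\mathrm{MSE}(A,s')\ge\tfrac12\|s-s'\|^2=K\mu^2 .$$
By symmetry, $\mathrm{MSE}(A,s)\ge K\mu^2/2$ with probability at least $1/2$. The same is then true conditionally on some value of $s$. The conditional ensemble belongs to $\mathcal C(c_0)$ by Theorem 2.1(a). ∎

If the estimator commutes with signed permutations of the columns, the conditional probability does not depend on $s$. A single signal and a single ensemble then defeat all such estimators.

For $c_A$ and $c_G$, the theorem rules out every estimator when $\beta\ge405$ and $2K\le N<4K\log(\beta-1)$. Letting $\gamma\to2$ shows that the constant $9$ in (3) cannot be replaced by a number below $4\log2$.

To match this bound we use the square-root Lasso [14], followed by iterative hard thresholding [15]. A related two-stage scheme was used for support recovery with independent rows in [16]. Let $H_K$ keep $K$ entries of largest magnitude and set the others to zero.

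**Definition 3.1 (Two-Stage Estimator).** Find $\tilde s$ that minimizes $\|x\|_1+\|y-Ax\|$ up to an additive error of $1$. Put $x^0=H_K(\tilde s)$ and
$$x^{t+1}=H_K\big(x^t+A^T(y-Ax^t)/N\big).$$
Output $x^J$, where $J=\lceil\log N\rceil$.

This estimator runs in polynomial time, and its only side information is $K$.

For the analysis, put $Q=A^TA/N-I$. Let $\Delta(p)$ be the largest operator norm of a principal submatrix of $Q$ indexed by $\tau\cup S$ with $|S|\le\lceil pK\rceil$. The next lemma is the covering argument of [5].

**Lemma 3.2.** *Let $0<p\le1$, $0<\epsilon<1$ and $0<\nu<1/2$. If (4) holds and*
$$c_0(\epsilon)/\alpha>p\log(e\beta/p)+(1+p)\log(3/\nu), \tag{13}$$
*then $\Delta(p)\le\epsilon/(1-2\nu)$ with probability tending to $1$.*

*Proof.* Let $m=\lceil pK\rceil$. There are at most $(eM/m)^m$ sets $S$ of size $m$. The unit sphere on $\tau\cup S$ has a $\nu$-net of at most $(3/\nu)^{K+m}$ points. By (4) and (13), with probability tending to $1$ we have $|x^TQx|\le\epsilon$ on all these nets. The norm of a symmetric matrix is at most $(1-2\nu)^{-1}$ times the largest absolute value of its quadratic form on a $\nu$-net. ∎

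**Theorem 3.3 (Achievability at the Optimal Threshold).** *Let $c_0$ be $\kappa$-regular. There are $C$ and $\beta_0$, depending only on $c_0$, with the following property. Suppose that $\beta\ge\beta_0$ and*
$$\kappa/\alpha\ge\log\beta+C\sqrt{\log\beta}.$$
*Then the two-stage estimator satisfies (5) for all ensembles in $\mathcal C(c_0)$ and all signals with $N\mu^2\to\infty$. In particular, it achieves CRB-S over $\mathcal C(c_0)$.*

*Proof.* Put $\ell=\log\beta$, $\eta=\ell^{-1/2}$, $p=c_0(1/8)$ and $\vartheta=1-15\eta/\sqrt p$. We choose $C$ first and $\beta_0$ afterwards. Note that $1/\alpha\ge\ell(1+C\eta)/\kappa\ge4\ell$.

*Step 1: properties of the matrix.* With probability tending to $1$,
$$\Delta(p)\le1/4,\qquad\Delta(\eta^2)\le4\eta. \tag{14}$$
Both follow from Lemma 3.2 with $\nu=1/4$. For the first, take $\epsilon=1/8$. The left side of (13) is at least $4p\ell$, and the right side is $p\ell+O(1)$. For the second, take $\epsilon=2\eta$. The left side is at least $4-O(\eta)$, and the right side tends to $1+\log12<4$ as $\beta\to\infty$.

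Let $u=\mathrm{sgn}(s)/\sqrt K$ and $z=Qu$. We use $u+z$ as an inexact dual certificate, in the sense of [17]. Put $m=\lceil\eta^2K\rceil$, and consider all vectors $v$ that have $m$ entries $\pm m^{-1/2}$ outside $\tau$ and vanish elsewhere. Their number is at most
$$(2eM/m)^m=\exp\big(K(1+\eta^2\log(2e\ell))+o(K)\big).$$
By regularity, for $C$ and $\beta_0$ large,
$$Nc_0(\vartheta\eta)\ge K(1+C\eta)\,\vartheta^2\,(1-O(\eta))\ge K(1+\eta),$$
and also $\eta>\eta^2\log(2e\ell)$. Apply (4) to all the unit vectors $x_\pm=(u\pm v)/\sqrt2$. With probability tending to $1$, for every such $v$,
$$|z^Tv|=\tfrac12\big|x_+^TQx_+-x_-^TQx_-\big|\le\vartheta\eta .$$

Let $S$ index the $m$ largest values of $|z_j|$ outside $\tau$. Choosing $v$ to match the signs of $z$ on $S$ shows that $|z_j|\le\vartheta\eta/\sqrt m\le\vartheta/\sqrt K$ outside $\tau\cup S$. By (14), $\|z_{\tau\cup S}\|\le4\eta$. Therefore
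$$z^Th\le4\eta\|h\|+\vartheta\|h_{\tau^c}\|_1/\sqrt K\qquad\text{for all }h. \tag{15}$$
From now on, fix a matrix satisfying (14) and (15).

*Step 2: the convex program.* As in [18], split $\tau^c$ into blocks $S_1,S_2,\dots$ of size $\lceil pK\rceil$, in decreasing order of $|h_j|$. Then $\sum_{i\ge2}\|h_{S_i}\|\le\|h_{\tau^c}\|_1/\sqrt{pK}$. By (14),
$$\sqrt{3/4}\,\|h_{\tau\cup S_1}\|\le\|Ah\|/\sqrt N+\sqrt{5/4}\,\sum_{i\ge2}\|h_{S_i}\| ,$$
and so
$$\|h\|\le2\|Ah\|/\sqrt N+3\|h_{\tau^c}\|_1/\sqrt{pK}. \tag{16}$$
We have $u^Th=(Au)^TAh/N-z^Th$ and $\|Au\|\le2\sqrt N$. Using (15), then (16), and then $(2+10\eta)\sqrt\alpha\le1$, we get
$$\begin{aligned}\|s+h\|_1-\|s\|_1&\ge\sqrt K\,u^Th+\|h_{\tau^c}\|_1\\&\ge(1-\vartheta)\|h_{\tau^c}\|_1-4\eta\sqrt K\|h\|-2\sqrt\alpha\,\|Ah\|\\&\ge\eta\sqrt K\,\|h\|-\|Ah\|.\end{aligned} \tag{17}$$
For $h=\tilde s-s$, near-optimality of $\tilde s$ gives $\|s+h\|_1-\|s\|_1+\|Ah\|\le2\|n\|+1$. Hence
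$$\|\tilde s-s\|\le\frac{2\|n\|+1}{\eta\sqrt K}. \tag{18}$$

*Step 3: the iterations.* Constants may now depend on $\alpha$, $\beta$, $\sigma$ and $c_0$. By (14), each column of $A$ has squared norm at most $2N$. Splitting the columns into $O(1)$ blocks of size at most $\lceil pK\rceil$ also gives $\|A\|=O(\sqrt N)$.

For any vector $g$, any $K$-sparse $x$, and any set $T$ containing the supports of $x$ and $H_K(g)$, we have
$$\|H_K(g)-x\|\le2\|(g-x)_T\|,$$
because $H_K(g)$ is a best $K$-sparse approximation of $g_T$. Put $e^t=x^t-s^\circ$ and $f=A^T(y-As^\circ)/N$. Then $f_\tau=0$, and each $f_j$ is a centered Gaussian variable of variance at most $2\sigma^2/N$. Since $x^{t+1}=H_K(s^\circ+f-Qe^t)$,
$$\|e^{t+1}\|\le2\big\|(f-Qe^t)_{\tau\cup\,\mathrm{supp}\,x^{t+1}}\big\|. \tag{19}$$

Suppose first that $\|n\|\le2\sigma\sqrt N$. By (14) and (18), the norms of $s^\circ-s$, $e^0$ and $f$ are bounded by a constant $B$. We show by induction that $\|e^t\|\le4B$.

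If this holds for $t$, then (19) gives $\|e^{t+1}\|=O(1)$. A $K$-sparse vector $x$ has at most $|\tau\setminus\mathrm{supp}\,x|\le\|x-s\|^2/\mu^2$ nonzero entries outside $\tau$. So $x^t$ and $x^{t+1}$ each have at most $k$ such entries, for a deterministic $k=O(\mu^{-2})=o(N)$. For large $N$, the first bound in (14) thus applies in (19), and gives
$$\|e^{t+1}\|\le\tfrac12\|e^t\|+2F,\qquad\text{where}\quad F=\max_{|S|\le k}\|f_S\|\le B .$$
This closes the induction and shows that $\|e^J\|\le2^{-J}B+4F$. By the Cauchy–Schwarz inequality,
$$\mathbb EF^2\le\sqrt k\,\Big(\sum_j\mathbb Ef_j^4\Big)^{1/2}\le\frac{2\sigma^2\sqrt{3kM}}N\to0 .$$

The event $\|n\|>2\sigma\sqrt N$ has probability at most $e^{-N/2}$. On it, (18) and (19) still give $\|e^J\|\le N^{O(1)}(1+\|n\|)$, so it contributes $o(1)$ to $\mathbb E\|e^J\|^2$.

We conclude that $\mathbb E\|x^J-s^\circ\|^2\to0$. Since $\mathbb E\|s^\circ-s\|^2=\text{CRB-S}\le\frac43\alpha\sigma^2$, statement (5) follows. ∎

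Inequality (17) also shows that basis pursuit recovers $s$ exactly when there is no noise. Together with Theorem 3.1, this shows that its threshold over $\mathcal C(c_A)$ or $\mathcal C(c_G)$ is $(4+o(1))K\log\beta$. This is twice its Gaussian threshold [9], and no other decoder does better over these classes.

We now turn to the estimators based on exhaustive search.

**Definition 3.2 (Exhaustive Estimators).** For a $K$-set $\zeta$, let $\Pi_\zeta^\perp$ be the projection onto the orthogonal complement of the column space of $A_\zeta$, and let $R_\zeta=\|\Pi_\zeta^\perp y\|^2$. Call $\zeta$ *typical* with order $\epsilon_N$ if $|R_\zeta-(N-K)\sigma^2|<N\epsilon_N$. The *joint typicality estimator* [1], [2] selects the unique typical set. The *maximum likelihood estimator* selects the unique minimizer of $R_\zeta$. Each returns the least squares estimate on the selected set, and returns $0$ if there is no unique choice.

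**Theorem 3.4 (Threshold of the Exhaustive Estimators).** *Let $0<c_0\le c_G$, $\Gamma=\sup_\epsilon c_0(\epsilon)/\epsilon$ and $0<\delta<1$. Let $\beta$ be sufficiently large in terms of $c_0$ and $\delta$.*

*(a) If $\alpha\log\beta\le(1-\delta)\Gamma$, both estimators achieve CRB-S over $\mathcal C(c_0)$. The order may be any sequence with $\sqrt{\log N/N}\ll\epsilon_N\ll\mu^2$. Such sequences exist by (2).*

*(b) If $\alpha\log\beta\ge(1+\delta)\Gamma$ and $\alpha\le1/2$, then for all large $N$ and every signal $s$ there is an ensemble in $\mathcal C(c_0)$ all of whose matrices have $\text{CRB-S}=\alpha\sigma^2$ and $\mathrm{MSE}(A,s)\ge\mu^2/2$. This holds for both estimators and every order. In particular, neither achieves CRB-S over $\mathcal C(c_0)$.*

**Proof of (a).** Choose $\epsilon$ with $c_0(\epsilon)>(1-\delta/2)\Gamma\epsilon$. Choose $p\in(\epsilon,1)$ with $p(1-\delta)<\epsilon(1-\delta/2)$, and then $\nu$ with $\epsilon_1=\epsilon/(1-2\nu)<p$. Condition (13) holds for large $\beta$, so $\Delta(p)\le\epsilon_1$ with probability tending to $1$. By (4) and a union bound, also $\max_j|Q_{jj}|\to0$ in probability.

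We pass from $pK$ columns outside $\tau$ to $K$ such columns by averaging over subsets. This adapts an argument of Koiran and Zouzias [19, Theorem 1]. Let $h=h_\tau+h'$, where $h'$ is supported in a $K$-set disjoint from $\tau$. Let $S$ be a uniformly random subset of that set, of size $m=\lceil pK\rceil$. Put
$$p_1=\frac mK,\qquad p_2=\frac{m(m-1)}{K(K-1)},\qquad x=p_1h_\tau+h'_S .$$
Then
$$\mathbb E_S\,x^TQx=p_1^2\,h^TQh-(p_1^2-p_2)\,h'^TQh'+(p_1-p_2)\sum_jQ_{jj}h_j'^2 .$$
Since $Q\succeq-I$ and $0\le p_1^2-p_2=O(1/K)$, the right side is at most $p_1^2h^TQh+o(1)\|h\|^2$. The left side is at least $-\epsilon_1\mathbb E_S\|x\|^2\ge-\epsilon_1p_1\|h\|^2$. Put $c=(1-\epsilon_1/p)/2>0$. With probability tending to $1$, we obtain
$$\|Ah\|^2\ge cN\|h\|^2\qquad\text{whenever }|\mathrm{supp}\,h\setminus\tau|\le K. \tag{20}$$

Fix such a matrix. Let $|\tau\setminus\zeta|=k\ge1$ and $f=\Pi_\zeta^\perp As$. By (20), $\|f\|^2\ge cNk\mu^2$, which exceeds $4N\epsilon_N$ for large $N$. We have
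$$R_\zeta=\|f\|^2+2f^Tn+\|\Pi_\zeta^\perp n\|^2 .$$
So $R_\zeta\le(N-K)\sigma^2+N\epsilon_N$ forces either $f^Tn\le-\|f\|^2/4$ or $\|\Pi_\zeta^\perp n\|^2\le(N-K)\sigma^2-\|f\|^2/4$. The probability of this is at most
$$\exp\Big(-\frac{\|f\|^2}{32\sigma^2}\Big)+\exp\Big(-\frac{\|f\|^4}{64N\sigma^4}\Big)\le N^{-k\omega_N},$$
where $\omega_N\to\infty$ by (2). There are at most $M^{2k}$ sets $\zeta$ for each $k$. Also, since $N\epsilon_N^2/\log N\to\infty$, the $\chi^2$ tail bounds show that $\tau$ fails to be typical with probability smaller than every negative power of $N$.

Hence both estimators return $s^\circ$, except on an event whose probability is smaller than every negative power of $N$. By (20), every possible output has norm at most $\|y\|/\sqrt{cN}\le N^{O(1)}(1+\|n\|)$. By the Cauchy–Schwarz inequality, the exceptional event changes the mean square error by $o(1)$. ∎

**Proof of (b).** Use $\mathcal P(s/\|s\|,N^{-3})$. It belongs to $\mathcal C(c_0)$ by Theorem 2.1(b), because $c_0(\epsilon)\le\min\{c_G(\epsilon),\Gamma\epsilon\}$.

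The column spaces of $A_\tau$ and $A_\xi$ both have dimension $K$. They share the first coordinate axis, which contains $As$, and their parts orthogonal to that axis are orthogonal to each other. Thus $R_\tau=\|\Pi_\tau^\perp n\|^2$ and $R_\xi=\|\Pi_\xi^\perp n\|^2$ are exchangeable.

Maximum likelihood selects $\tau$ only if $R_\tau<R_\xi$. Joint typicality selects $\tau$ only if $\tau$ is typical and $\xi$ is not. By exchangeability, each of these events has probability at most $1/2$. When $\tau$ is not selected, the output vanishes at some index of $\tau$, and the squared error is at least $\mu^2$. Signals with all nonzero entries equal to $2\sigma$ satisfy (2) and violate (5). ∎

Since $c_G$ is convex, $\Gamma\le(1-\log2)/2<1/6$ for every $c_0\le c_G$. Condition (3) allows $\alpha\log\beta$ to approach $1/4$ as $\beta$ grows. For every such exponent and all large $\beta$, Theorem 3.4(b) therefore gives instances that satisfy (2), (3) and (4) on which the joint typicality estimator misses the bound.

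A discrepancy is also visible in the last step of the proof in [1]. The squared ratio in the quantity called $f(1)$ there tends to $1/4$, not to $1$. That calculation thus leads to $33+16\log(\beta-1)$ in place of the right side of (3).

Finally, the same arguments determine when (4) makes one matrix identify all sparse signals at once. This statement involves no estimator, so knowledge of the ensemble plays no role in it.

**Corollary 3.5 (One Matrix for All Signals).** *Let $c_0$, $\Gamma$ and $\delta$ be as in Theorem 3.4, and let $\beta$ be sufficiently large.*

*(a) If $2\alpha\log\beta\le(1-\delta)\Gamma$, there is $c>0$ such that, for all ensembles in $\mathcal C(c_0)$, with probability tending to $1$ we have $\|Ah\|^2\ge cN\|h\|^2$ for all $2K$-sparse $h$.*

*(b) If $2\alpha\log\beta\ge(1+\delta)\Gamma$ and $\alpha\le1/4$, then for large $N$ there is an ensemble in $\mathcal C(c_0)$ each of whose matrices maps two distinct $K$-sparse signals to the same vector.*

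*Proof.* Replace $(K,\alpha,\beta,\delta)$ by $(2K,2\alpha,\beta/2,\delta/2)$, and fix any set $\tau$ of size $2K$. Part (a) follows from (20). For part (b), use Theorem 2.1(b) with $\rho=0$. Then $Av=0$, and $v$ is the difference of two $K$-sparse vectors. ∎

## IV. Conclusion

We determined, to first order in $\log\beta$, how many measurements the concentration of measures inequality alone requires for the genie-aided Cramér–Rao bound to be achievable. For the standard exponents, and estimators that are not told the ensemble, the answer is $4K\log\beta$. A polynomial-time estimator attains it. Joint typicality and maximum likelihood need the strictly larger number $K\log\beta/\Gamma$, because an ensemble in the class can hide a second sparse explanation of the data with much larger amplitudes.

Three questions remain open. The second-order term in the optimal value of $1/\alpha$ is located only between $4\log2-o(1)$ and $O(\sqrt{\log\beta})$. The thresholds for small $\beta$ are not determined. We also do not know whether Theorem 3.1 extends to estimators that are told the ensemble.

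## Appendix

**Lemma A.1.** *Let $\eta>0$, and let $\bar c:(0,1)\to[0,\infty)$ be $1$-Lipschitz with $\bar c(\epsilon)\le\epsilon^2/4$. Let $D$ and $D_0$ be random variables with $|D-D_0|\le2N^{-3}$. Suppose that, whenever $\epsilon\in(0,1)$ and $N'\epsilon^2\ge1$,*
$$\mathbb P\{D_0\ge\epsilon\}\le e^{-N'\bar c(\epsilon)},\qquad\mathbb P\{D_0\le-\epsilon\}\le e^{-N'\bar c(\epsilon)-\eta N'\epsilon^3}.$$
*If $N$ is large enough in terms of $\eta$, then $\mathbb P\{|D|\ge\epsilon\}\le2e^{-N\bar c(\epsilon)}$ for all $\epsilon\in(0,1)$.*

*Proof.* If $N\epsilon^2\le2$, the claimed bound is at least $2e^{-1/2}>1$. Otherwise put $\epsilon'=\epsilon-2N^{-3}$. For large $N$ we have $N'\epsilon'^2\ge1$ and $\eta N'\epsilon'^3\ge2\epsilon^2$. We also have
$$N'\bar c(\epsilon')\ge N\bar c(\epsilon)-\epsilon^2/4-2N^{-2}\ge N\bar c(\epsilon)-\epsilon^2/2 .$$
Therefore
$$\mathbb P\{|D|\ge\epsilon\}\le\mathbb P\{|D_0|\ge\epsilon'\}\le e^{-N\bar c(\epsilon)}\big(e^{\epsilon^2/2}+e^{-3\epsilon^2/2}\big).$$
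The last factor is convex in $\epsilon^2$, equals $2$ at $\epsilon=0$, and is less than $1.88$ at $\epsilon=1$. So it is at most $2$. ∎

## References

[1] R. Niazadeh, M. Babaie-Zadeh, and C. Jutten, "On the achievability of Cramér–Rao bound in noisy compressed sensing," arXiv:1006.2513.

[2] B. Babadi, N. Kalouptsidis, and V. Tarokh, "Asymptotic achievability of the Cramér–Rao bound for noisy compressive sampling," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009.

[3] M. Akçakaya and V. Tarokh, "Shannon theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[4] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, no. 4, 2003.

[5] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, 2008.

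[6] A. Cohen, W. Dahmen, and R. DeVore, "Instance optimal decoding by thresholding in compressed sensing," IGPM Report 289, RWTH Aachen, 2008.

[7] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, no. 3, 2011.

[8] P. Tune, S. R. Bhaskaran, and S. Hanly, "Number of measurements in sparse signal recovery," arXiv:0904.4525.

[9] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, no. 1, 2009.

[10] U. Ayaz and H. Rauhut, "Nonuniform sparse recovery with subgaussian matrices," arXiv:1007.2354.

[11] W. Wang, M. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," arXiv:0806.0604.

[12] K. Do Ba, P. Indyk, E. Price, and D. Woodruff, "Lower bounds for sparse recovery," arXiv:1106.0365.

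[13] V. de la Peña, M. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

[14] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, no. 4, 2011.

[15] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, 2009.

[16] M. Ndaoud and A. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[17] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," arXiv:1011.3854.

[18] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, 2006.

[19] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," arXiv:1211.0665.
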